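\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\dH}{d_{\mathrm H}}

\begin{document}

\title{On the Intersection of Single-Deletion Two-Substitution Balls: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequence reconstruction, the number of reads needed to identify a codeword is governed by the largest intersection of two error balls. Consider the channel that deletes one symbol and substitutes at most two, over an alphabet of fixed size $q\ge2$. Song, Cai and Quek showed, by a long case analysis, that the balls of two length-$n$ sequences at Hamming distance at least two share at most $(q^2-1)n^2-(3q^2+5q-5)n+O_q(1)$ elements. We give a short, self-contained proof. For sequences related by an adjacent transposition, one formula gives the intersection size up to $O_q(1)$; for all other pairs, a leading-order estimate suffices. The formula shows that the bound is tight up to an additive constant for every $q\ge3$. For $q=2$ the bound was also stated to be tight, but it is not: the maximum is $3n^2-18n+O(1)$ rather than $3n^2-17n+O(1)$.
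\end{abstract}

\begin{IEEEkeywords}
Sequence reconstruction, read coverage, deletion, substitution, adjacent transposition.
\end{IEEEkeywords}

\section{Introduction}

Suppose that a codeword is sent repeatedly over a noisy channel and the receiver collects distinct outputs, called \emph{reads}. The reads are sure to determine the codeword exactly when there are more of them than any two error balls of codewords have in common. The largest such intersection is the \emph{read coverage} of the code, and computing it is the basic task in sequence reconstruction.

Levenshtein \cite{Lev1,Lev2} introduced the problem and solved it for uncoded transmission with substitutions only, deletions only, or insertions only. For deletions, Gabrys and Yaakobi \cite{GY} treated single-deletion-correcting codes, and Pham, Goyal and Kiah \cite{PGK} found the asymptotic answer for codes correcting any fixed number of deletions. Sala \emph{et al.} \cite{Sala} treated insertions. Codes designed for a prescribed number of reads appear in \cite{CKNY,CKY}.

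Less is known when different kinds of error occur together. Abu-Sini and Yaakobi \cite{AY} considered one insertion with one substitution, and also found the size of the ball for one deletion with several substitutions. For one deletion and one substitution, Song, Cai and Quek \cite{SCQ1} proved the tight bound $2qn-3q-2-\delta_{q,2}$ for $q$-ary sequences at Hamming distance at least two, where $\delta_{q,2}$ is $1$ if $q=2$ and $0$ otherwise. Li, Sun and Ge \cite{LSG1,LSG2} studied binary reconstruction codes for that channel. For one deletion and two substitutions, again at Hamming distance at least two, Song, Cai and Quek \cite{SCQ2} proved the upper bound
\begin{equation}\label{eq:old}
(q^2-1)n^2-(3q^2+5q-5)n+O_q(1)
\end{equation}
and stated that it is attained for every $q\ge2$. Their proof, the only one we know of, has six cases and rests on ten claims and five tables.

In this work we prove \eqref{eq:old} for every fixed $q\ge2$, and its tightness for every $q\ge3$, with two cases and no tables. The tightness statement of \cite{SCQ2} is false for $q=2$. There we prove a bound that is smaller by $n$ and show that this bound is tight. Remark~\ref{rem:error} locates the discrepancy.

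The saving comes mainly from the case of an adjacent transposition. Up to a bounded number of sequences, the intersection is then a union of two Hamming balls of radius two and many balls of radius one, with a regular pattern of overlaps. We count the centers of the small balls in closed form. This replaces the separate study of each overlap near the transposed symbols, and gives the upper and lower bounds together.

Several ingredients have earlier sources, although we prove everything we use. The covering by pairs of deletions in Observation~2 is the starting point of \cite{SCQ2}. Our Lemma~\ref{lem:exchange} generalizes Lemma~4 of that paper with a different proof, part 1) of our Lemma~\ref{lem:cross} is a coarse substitute for its Lemma~3, and the number $\theta$ below occurs in its Claim~7. Separating the balls around common subsequences from the rest of the intersection is also the approach of \cite{LSG1} for one substitution. Lemma~\ref{lem:ham}, Observation~1 and part 2) of Lemma~\ref{lem:cross} are known; see \cite{SCQ2}, \cite{AY} and \cite{Lev2,CKNY}, respectively.

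Section~II gives the notation, the main theorem and the auxiliary results. Section~III treats adjacent transpositions, using three claims proved in Appendix~A. Section~IV treats all other pairs and completes the proof.

\section{Preliminaries}

Fix $q\ge2$ and let $n\ge4$. Write $\Sigma_q=\{0,\ldots,q-1\}$, $[i,j]=\{i,\ldots,j\}$ and $t^+=\max\{t,0\}$. Bold letters denote sequences, and $w_i$ is the $i$th symbol of $\bm w$. The length of $\bm w$ is $|\bm w|$ and its number of runs (maximal constant substrings) is $r(\bm w)$. Constants implied by $O_q(\cdot)$ depend only on $q$, not on $n$ or on the sequences involved.

Let $\bm w^{(j)}$ be $\bm w$ with its $j$th symbol deleted, and let $D(\bm w)$ be the set of all $\bm w^{(j)}$. Let $\dH$ be the Hamming distance and $S_\rho(\bm w)$ the Hamming ball of radius $\rho$ around $\bm w$. The \emph{single-deletion two-substitution ball} of $\bm x\in\Sigma_q^n$ is
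\[
B(\bm x)=\bigcup_{j=1}^n S_2(\bm x^{(j)}).
\]
We abbreviate $B(\bm x,\bm y)=B(\bm x)\cap B(\bm y)$ and $S_2(\bm w,\bm w')=S_2(\bm w)\cap S_2(\bm w')$. Two sequences are \emph{related by an adjacent transposition} if they have the form $\bm uab\bm v$ and $\bm uba\bm v$ with symbols $a\ne b$; here $\bm u$ and $\bm v$ may be empty.

\begin{thm}\label{thm:main}
Let
\[
F_q(n)=(q^2-1)n^2-(3q^2+5q-5+\delta_{q,2})n .
\]
All $\bm x,\bm y\in\Sigma_q^n$ with $\dH(\bm x,\bm y)\ge2$ satisfy $|B(\bm x,\bm y)|\le F_q(n)+O_q(1)$. For each $n\ge4$, some pair with $\dH(\bm x,\bm y)=2$ satisfies $|B(\bm x,\bm y)|=F_q(n)+O_q(1)$.
\end{thm}

We will show that the maximum over adjacent transpositions is $F_q(n)+O_q(1)$, and that all other pairs obey a bound with a smaller coefficient of $n^2$. We first collect the tools.

\subsection{Intersection of Hamming balls}

For $\bm w\in\Sigma_q^{n-1}$ we have $|S_1(\bm w)|=(q-1)n+O_q(1)$ and
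\begin{equation}\label{eq:ball}
|S_2(\bm w)|=1+(q-1)(n-1)+(q-1)^2\binom{n-1}{2}
=\frac{(q-1)^2}{2}n^2-\frac{(q-1)(3q-5)}{2}n+O_q(1).
\end{equation}
Two sequences at distance two have exactly two \emph{midpoints}, that is, sequences at distance one from both.

\begin{lem}\label{lem:ham}
Let $\bm w,\bm w'\in\Sigma_q^{n-1}$ and $d=\dH(\bm w,\bm w')$.
\begin{enumerate}
\item[1)] If $d\ge\rho+\rho'-1$, then $|S_\rho(\bm w)\cap S_{\rho'}(\bm w')|\le q^{\rho+\rho'}$. This intersection is empty if $d>\rho+\rho'$.
\item[2)] If $d=1$, then $|S_2(\bm w,\bm w')|=q+q(q-1)(n-2)$.
\item[3)] If $d=2$, then $S_2(\bm w,\bm w')$ is the union of the radius-one balls around the two midpoints and the $q^2$ sequences that agree with $\bm w$ wherever $\bm w'$ does. Its size is $q^2+2(q-1)(n-3)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Suppose $\bm z$ differs from $\bm w$ in exactly $e$ of the coordinates where $\bm w$ and $\bm w'$ agree. Then $\dH(\bm z,\bm w)+\dH(\bm z,\bm w')\ge d+2e$. In 1), membership in the intersection therefore forces $e=0$ and $d\le\rho+\rho'$, which leaves at most $q^d$ sequences. In 2), membership is equivalent to $e\le1$. In 3), it holds exactly when $e=0$, or when $e=1$ and $\bm z$ agrees with a midpoint in the two coordinates where $\bm w$ and $\bm w'$ differ.
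\end{IEEEproof}

\subsection{Observations and auxiliary results on deletions}

\emph{Observation 1}: For $j\le k$, the sequences $\bm w^{(j)}$ and $\bm w^{(k)}$ differ exactly in the coordinates $i\in[j,k-1]$ with $w_i\ne w_{i+1}$. Hence $D(\bm w)$ has one element for each run of $\bm w$, and the elements for the $h$th and $i$th runs are at distance $|h-i|$.

\emph{Observation 2}: For $\bm x,\bm y\in\Sigma_q^n$, the set $B(\bm x,\bm y)$ is the union of the sets $E_{j,k}=S_2(\bm x^{(j)},\bm y^{(k)})$ over all $j,k\in[1,n]$.

Let $T=\{i:x_i\ne y_i\}$. Call $(j,k)$ \emph{crossing} if the closed interval with endpoints $j$ and $k$ meets $T$.

\begin{lem}\label{lem:exchange}
If $(j,k)$ is not crossing, then $E_{j,k}\subseteq E_{j,j}\cup E_{k,k}$.
\end{lem}
\begin{IEEEproof}
Since $\bm x$ and $\bm y$ agree from position $j$ to position $k$, passing from $\bm x^{(j)}$ to $\bm x^{(k)}$ changes the same symbols in the same way as passing from $\bm y^{(j)}$ to $\bm y^{(k)}$. So for every $\bm z$,
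\[
\dH(\bm z,\bm x^{(j)})-\dH(\bm z,\bm x^{(k)})=\dH(\bm z,\bm y^{(j)})-\dH(\bm z,\bm y^{(k)}).
\]
A sequence $\bm z\in E_{j,k}$ thus lies in $E_{j,j}$ if this difference is at most $0$, and in $E_{k,k}$ otherwise.
\end{IEEEproof}

\begin{lem}\label{lem:cross}
Suppose $\dH(\bm x,\bm y)\ge2$.
\begin{enumerate}
\item[1)] As $(j,k)$ ranges over the crossing pairs with $E_{j,k}\ne\emptyset$, the pair $(\bm x^{(j)},\bm y^{(k)})$ takes only $O(1)$ values.
\item[2)] We have $|D(\bm x)\cap D(\bm y)|\le2$. If equality holds and $\dH(\bm x,\bm y)=2$, then $\bm x$ and $\bm y$ are related by an adjacent transposition.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $(j,k)$ be crossing with $j\le k$; for $j>k$, exchange the roles of $\bm x$ and $\bm y$. Let $f$ and $g$ be the least and greatest elements of $T\cap[j,k]$. In a coordinate $i\in[j,k-1]$, the sequences $\bm x^{(j)}$ and $\bm y^{(k)}$ carry $x_{i+1}$ and $y_i$. Here $y_i=x_i$ if $i<f$, and $x_{i+1}=y_{i+1}$ if $i\ge g$. Each element of $T\setminus[j,k]$ gives a further coordinate in which the two sequences differ. By Observation~1,
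\begin{equation}\label{eq:cross}
\dH(\bm x^{(j)},\bm y^{(k)})\ge|T\setminus[j,k]|+\dH(\bm x^{(j)},\bm x^{(f)})+\dH(\bm y^{(g)},\bm y^{(k)}).
\end{equation}

1) If $E_{j,k}\neq\emptyset$, the left side of \eqref{eq:cross} is at most $4$. So $f$ is among the five smallest elements of $T$, and $g$ is among the five largest. Given $f$ and $g$, Observation~1 leaves at most nine choices for each of $\bm x^{(j)}$ and $\bm y^{(k)}$.

2) If $\bm x^{(j)}=\bm y^{(k)}$, then all of $T$ lies between $j$ and $k$. So the pair is crossing, with $f=\min T<g=\max T$. By \eqref{eq:cross}, the common sequence is $\bm x^{(f)}=\bm y^{(g)}$ if $j\le k$, and $\bm y^{(f)}=\bm x^{(g)}$ if $j>k$. If both equalities hold, their $f$th coordinates give $x_{f+1}=y_f$ and $y_{f+1}=x_f$. Then $f+1\in T$, and when $|T|=2$ this is an adjacent transposition.
\end{IEEEproof}

\section{Intersection of error balls of sequences related by an adjacent transposition}

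Throughout this section, $\bm x=\bm uab\bm v$ and $\bm y=\bm uba\bm v$ with $a\ne b$. Both $\bm ua\bm v$ and $\bm ub\bm v$ lie in $D(\bm x)\cap D(\bm y)$, so $B(\bm x,\bm y)$ contains the \emph{core}
\[
C=S_2(\bm ua\bm v)\cup S_2(\bm ub\bm v).
\]
By \eqref{eq:ball} and 2) of Lemma~\ref{lem:ham},
\begin{equation}\label{eq:core}
|C|=(q-1)^2n^2-(q-1)(4q-5)n+O_q(1).
\end{equation}
Define
\[
\mu=\big(r(\bm ua\bm v)-2\big)^++\big(r(\bm ub\bm v)-2\big)^+,
\qquad
\theta=2(q-1)(n-4)+q^2-4 .
\]

\begin{lem}\label{lem:trans}
We have $|B(\bm x,\bm y)|=|C|+\mu\theta/2+O_q(1)$.
\end{lem}

We first name the pieces of $B(\bm x,\bm y)$ outside the core. List $D(\bm u)$ as $\bm u_0,\bm u_1,\ldots$, taking the runs from right to left, and $D(\bm v)$ as $\bm v_0,\bm v_1,\ldots$, taking the runs from left to right. The \emph{slices} are the sets
\[
L_i=S_2(\bm u_iab\bm v,\ \bm u_iba\bm v),\qquad
R_i=S_2(\bm uab\bm v_i,\ \bm uba\bm v_i).
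\]
Let $c\in\{a,b\}$, and let $\bar c$ be the other of these two symbols. Observation~1 gives the following fact.
\begin{itemize}
\item[$(*)$] $D(\bm uc)$ consists of one sequence at each distance $0,1,\ldots,r(\bm uc)-1$ from $\bm u$, and $D(c\bm v)$ consists of one sequence at each distance $0,1,\ldots,r(c\bm v)-1$ from $\bm v$.
\end{itemize}
If $\bm uc$ and $c\bm v$ both have at least two runs, let $\bm p_c\in D(\bm uc)$ and $\bm s_c\in D(c\bm v)$ be the sequences at distance one in $(*)$, and put $\bm m_c=\bm p_c\,\bar c\,\bm s_c$. Otherwise $\bm m_c$ is omitted from everything below.

The sequences in the list
\begin{equation}\label{eq:list}
\bm u_i\,cc\,\bm v,\qquad \bm u\,cc\,\bm v_i,\qquad \bm m_c
\qquad(c\in\{a,b\},\ \text{all } i)
\end{equation}
are called \emph{centers}. The first two kinds are the midpoints that 3) of Lemma~\ref{lem:ham} attaches to $L_i$ and $R_i$. A center is \emph{outer} if its distance from each of $\bm ua\bm v$ and $\bm ub\bm v$ is at least two. The next three claims are proved in Appendix~A.

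\textbf{Claim 1}: $B(\bm x,\bm y)$ is the union of $C$, the slices, the balls $S_1(\bm m_c)$, and $O_q(1)$ further sequences.

\textbf{Claim 2}: Exactly $\mu$ entries of the list \eqref{eq:list} are outer, and they are pairwise distinct.

\textbf{Claim 3}: For $i\ge4$, the slice $L_i$ is disjoint from $C$, from every $R_h$ and from every $S_1(\bm m_c)$, and $\big|L_i\setminus\bigcup_{h<i}L_h\big|=\theta$. The same holds with $L$ and $R$ interchanged.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trans}]
Let $N$ be the union of $C$, the balls $S_1(\bm m_c)$ and the slices of index at most $3$. Let $K$ be the number of remaining slices. Adding these to $N$ in order of increasing index, we get from Claims~1 and~3 that
\[
|B(\bm x,\bm y)|=|N|+K\theta+O_q(1).
\]
The $2K$ centers of those $K$ slices are outer, since by Claim~3 they do not even lie in $C$.

By 3) of Lemma~\ref{lem:ham}, $N$ is, apart from $O_q(1)$ sequences, the union of $C$ and the radius-one balls around the other centers. There are at most $18$ of these centers, and by Claim~2 exactly $\mu-2K$ of them are outer. The ball around a center that is not outer lies in $C$. The ball around an outer center has $(q-1)n+O_q(1)=\theta/2+O_q(1)$ elements. By 1) of Lemma~\ref{lem:ham}, it shares only $O_q(1)$ of them with $C$ or with the ball around another outer center. Hence
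\[
|N|=|C|+(\mu-2K)\theta/2+O_q(1),
\]
and the lemma follows.
\end{IEEEproof}

Since $\theta\ge0$, it remains to maximize $\mu$. Each of $\bm ua\bm v$ and $\bm ub\bm v$ has at most $n-1$ runs. If $q=2$, a symbol next to the middle position equals $a$ or $b$, so one of the two sequences has at most $n-2$ runs. Thus
\[
\mu\le2n-6-\delta_{q,2}.
\]
Equality holds when $\bm u$ is empty, $ab=01$, and $\bm v=(q-1,0,q-1,0,\ldots)$. By Lemma~\ref{lem:trans} and \eqref{eq:core}, the maximum of $|B(\bm x,\bm y)|$ over adjacent transpositions is therefore
\begin{multline}\label{eq:max}
(q-1)^2n^2-(q-1)(4q-5)n+\Big(n-3-\frac{\delta_{q,2}}2\Big)\big(2(q-1)n+q^2-8q+4\big)+O_q(1)\\
=F_q(n)+O_q(1).
\end{multline}

\begin{rem}\label{rem:error}
In our notation, item 2.2) of Claim~8 in \cite{SCQ2} asserts that $|L_1\cap C|=O_q(1)$ whenever $\bm u$ does not end in $a$. But if $\bm u$ ends in $b$ and has at least two runs, then $\dH(\bm u_1b,\bm u)=1$, so $L_1\cap C$ contains the whole ball $S_1(\bm u_1bb\bm v)$. The resulting overcount does no harm to the upper bound \eqref{eq:old}, but it affects tightness. The pair $101010\cdots$, $100110\cdots$ proposed as extremal in \cite{SCQ2} has $\mu=2n-8$, so it falls short of \eqref{eq:old} by $2(q-1)n+O_q(1)$.
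\end{rem}

\begin{rem}
There is an independent check on the term $\delta_{q,2}$. The set $S_1(\bm ua\bm v)\cup S_1(\bm ub\bm v)$ and the $\mu$ outer centers lie in the single-deletion \emph{single}-substitution balls of both $\bm x$ and $\bm y$. Together they number $2(q-1)n-3q+4+\mu$. At $\mu=2n-6-\delta_{q,2}$ this is exactly the tight bound $2qn-3q-2-\delta_{q,2}$ of \cite{SCQ1}.
\end{rem}

\section{Intersection of error balls of all other pairs of sequences}

\begin{lem}\label{lem:other}
Suppose $\bm x,\bm y\in\Sigma_q^n$ have Hamming distance $d\ge2$ and are not related by an adjacent transposition. Then $|B(\bm x,\bm y)|\le(q^2-\frac32)n^2+O_q(n)$.
\end{lem}
\begin{IEEEproof}
By Observation~2 and Lemma~\ref{lem:exchange}, $B(\bm x,\bm y)$ is covered by the sets $E_{j,j}$ with $j\notin T$ and the sets $E_{j,k}$ with $(j,k)$ crossing.

For $j\notin T$ we have $\dH(\bm x^{(j)},\bm y^{(j)})=d$. By Lemma~\ref{lem:ham}, the sets of the first kind therefore cover at most $2(q-1)n^2+O_q(n)$ sequences if $d=2$, and $O_q(n)$ sequences if $d\ge3$.

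By 1) of Lemma~\ref{lem:cross}, there are only $O(1)$ distinct sets of the second kind. By Lemma~\ref{lem:ham}, each has size $O_q(n)$ unless it is a ball $S_2(\bm w)$ with $\bm w\in D(\bm x)\cap D(\bm y)$. By 2) of Lemma~\ref{lem:cross}, there is at most one such ball if $d=2$, and there are at most two if $d\ge3$.

By \eqref{eq:ball}, the coefficient of $n^2$ in the total is thus at most $\frac12(q-1)^2+2(q-1)$ if $d=2$, and at most $(q-1)^2$ if $d\ge3$. Each of these is at least $\frac12$ below $(q-1)^2+2(q-1)=q^2-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For adjacent transpositions, \eqref{eq:max} gives the upper bound and a pair attaining it. For any other pair, Lemma~\ref{lem:other} gives $|B(\bm x,\bm y)|-F_q(n)\le-\frac12n^2+O_q(n)$, which is bounded above by a constant depending only on $q$.
\end{IEEEproof}

\appendices
\section{Proof of Claims 1--3}

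\subsection{Proof of Claim 1}

The core and the slices lie in $B(\bm x,\bm y)$. So does $S_1(\bm m_c)$: the sequence $\bm m_c$ is at distance one from both $\bm p_c\bar c\bm v\in D(\bm uc\bar c\bm v)$ and $\bm u\bar c\bm s_c\in D(\bm u\bar cc\bm v)$, and $\{\bm uc\bar c\bm v,\bm u\bar cc\bm v\}=\{\bm x,\bm y\}$.

Conversely, consider a set $E_{j,k}$. If either deletion removes one of the two transposed symbols, then $E_{j,k}\subseteq C$. If both deletions fall in $\bm u$, or both in $\bm v$, then Lemma~\ref{lem:exchange} places $E_{j,k}$ in the union of two slices.

Otherwise one deletion falls in $\bm u$ and the other in $\bm v$, so that
\[
E_{j,k}=S_2(\bm p\,\bar c\,\bm v,\ \bm u\,\bar c\,\bm s)
\quad\text{with } c\in\{a,b\},\ \bm p\in D(\bm uc),\ \bm s\in D(c\bm v).
\]
Put $h=\dH(\bm p,\bm u)$ and $i=\dH(\bm s,\bm v)$. The two sequences are at distance $h+i$, and by $(*)$ they are determined by $(c,h,i)$. If $h=0$ or $i=0$, one of them is $\bm u\bar c\bm v$ and $E_{j,k}\subseteq C$. If $h=i=1$, their midpoints are $\bm u\bar c\bm v$ and $\bm m_c$, so by 3) of Lemma~\ref{lem:ham} at most $q^2$ elements of $E_{j,k}$ lie outside $C\cup S_1(\bm m_c)$. If $h+i\ge3$, then by 1) of Lemma~\ref{lem:ham} the set has at most $q^4$ elements, and is empty unless $h+i\le4$. Only boundedly many triples $(c,h,i)$ have $h+i\le4$, which proves the claim.

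\subsection{Proof of Claim 2}

Cut each center into three blocks $(\bm p,t,\bm s)$ of lengths $|\bm u|$, $1$ and $|\bm v|$. Since $t\in\{a,b\}$, the center is outer exactly when $\dH(\bm p,\bm u)+\dH(\bm s,\bm v)\ge2$.

Fix $c$, and put $\alpha=r(\bm uc)-1$ and $\beta=r(c\bm v)-1$. The set $D(\bm uc)$ consists of $\bm u$ and the sequences $\bm u_ic$. So by $(*)$, exactly $(\alpha-1)^+$ of the centers $(\bm u_ic,c,\bm v)$ are outer. Likewise, exactly $(\beta-1)^+$ of the centers $(\bm u,c,c\bm v_i)$ are outer. The center $\bm m_c=(\bm p_c,\bar c,\bm s_c)$ exists exactly when $\alpha,\beta\ge1$, and it is then outer. The total for this $c$ is
\[
(\alpha+\beta-1)^+=\big(r(\bm uc\bm v)-2\big)^+,
\]
and summing over $c$ gives $\mu$.

Outer centers of the three kinds differ from $(\bm u,\cdot,\bm v)$ in the first block only, in the last block only, and in both, respectively. Within each kind, the middle block determines $c$, and different indices $i$ give different sequences. So the outer centers are pairwise distinct.

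\subsection{Proof of Claim 3}

Reversing all sequences interchanges the two families of slices, so it suffices to treat $L_i$. Write a sequence of length $n-1$ as $\bm p\,tt'\,\bm s$, where $|\bm p|=|\bm u|-1$ and $|\bm s|=|\bm v|$. By 3) of Lemma~\ref{lem:ham}, it lies in $L_i$ exactly when
\[
tt'\in\{aa,bb\}\ \text{ and }\ \bm p\bm s\in S_1(\bm u_i\bm v),
\qquad\text{or}\qquad
tt'\notin\{aa,bb\}\ \text{ and }\ \bm p\bm s=\bm u_i\bm v .
\]
For $i\ge4$ this implies $\dH(\bm p,\bm u_0)\ge i-1\ge3$. On the other hand, the first $|\bm u|$ symbols of any element of $C$, $R_h$ or $S_1(\bm m_c)$ are within distance two of $\bm u$, and $\bm u$ begins with $\bm u_0$. This proves the disjointness.

The $q^2-2$ elements of $L_i$ with $tt'\notin\{aa,bb\}$ lie in no other $L_h$. For each of $tt'=aa$ and $tt'=bb$, we must count the elements of $S_1(\bm u_i\bm v)$ that lie in no $S_1(\bm u_h\bm v)$ with $h<i$. This ball has $1+(q-1)(n-3)$ elements, and by Observation~1 only $h=i-1$ and $h=i-2$ matter. It shares with $S_1(\bm u_{i-1}\bm v)$ the $q$ sequences obtained by varying the one coordinate in which $\bm u_i$ and $\bm u_{i-1}$ differ. It shares with $S_1(\bm u_{i-2}\bm v)$ the two midpoints of $\bm u_i\bm v$ and $\bm u_{i-2}\bm v$. One of these is $\bm u_{i-1}\bm v$, which is already counted; the other is at distance two from $\bm u_{i-1}\bm v$, and so is not. Therefore
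\[
\Big|L_i\setminus\bigcup_{h<i}L_h\Big|
=q^2-2+2\big(1+(q-1)(n-3)-q-1\big)=\theta .
\]

\end{document}
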